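# WHEN ODD CYCLE INEQUALITIES DESCRIBE THE BIPARTITE INDUCED SUBGRAPH POLYTOPE: PLANAR AND CLAW-FREE GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the planar graphs and the claw-free graphs whose bipartite induced subgraph polytope is described by the bounds and the odd cycle inequalities. The characterization excludes minors of the associated independence system. For planar graphs these are wheel systems and circulant systems whose smallest circuits have two or three elements. For claw-free graphs they are wheel systems, circulant systems, and the odd cycles of $K_5$. The results hold for signed graphs and allow undeletable nodes. In this form the claw-free case extends Guenin's theorem on weakly bipartite graphs, which we use in its proof. The main step is valid for all signed graphs: a minimally nonideal minor of odd Lehman index has index one and is a circulant system. The case of even index remains open for general graphs.

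**Key words.** polyhedral combinatorics, independence system polytope, bipartite induced subgraph, ideal clutter, Lehman matrix, antiweb

**AMS subject classifications.** 90C57, 90C27, 05C22, 05C75

## 1. Introduction.

Let $G=(N,E)$ be a graph. The node sets that induce bipartite subgraphs form an independence system whose circuits are the chordless odd cycles. The convex hull of their incidence vectors is the *bipartite induced subgraph polytope* $BISP(G)$. It satisfies

$$0\le x_v\le 1\ \text{ for every node } v,\qquad x(C)\le |C|-1\ \text{ for every circuit } C. \tag{1}$$

In this paper, we ask when (1) is a complete description.

Further facets of $BISP(G)$ were found by Barahona and Mahjoub [1] and by Fouilhoux and Mahjoub [7]. Fouilhoux, Labbé, Mahjoub, and Yaman [6] give procedures that generate facets of arbitrary independence system polytopes. One of them produces wheel inequalities from circuit inequalities. They also build on the antiweb inequalities of Laurent [13]. These works supply new inequalities, but they do not say for which graphs any are needed, or which ones must then appear.

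For the edge version of the problem the answer is known. Guenin [9] proved that the odd cycle inequalities describe the bipartite subgraph polytope exactly when there is no odd $K_5$ minor, and Schrijver [16] gave a short proof. For node deletion, exact min–max theorems are due to Ding and Zang [5] for cycles and to Guenin and Thomas [10] for directed cycles. For odd cycles in planar graphs, approximate min–max relations are available; see Král', Sereni, and Stacho [12]. We know of no earlier characterization of the planar graphs for which (1) suffices.

As in [9, 16], we start from Lehman's theorem [14]. It attaches an integer $d\ge1$, which we call the index, to every minimal obstruction other than a wheel system. In the edge version a parity argument shows that $d$ is even. In the node version the value $d=1$ occurs, and Lehman matrices of index one are unclassified. Mayhew, Pivotto, and Royle [15] count 908 of them with three ones per row and order at most 20, and Wang [18] gives an infinite noncirculant family of minimal obstructions.

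We prove that, in every signed graph, an obstruction of odd index has index one and its smallest circuits form one of Laurent's antiwebs. We then show that planar graphs have no obstruction of larger index, and that claw-free graphs have only the one coming from $K_5$. This settles the question for both classes. In particular, if (1) does not suffice for a planar graph, then its polytope has a facet that is a lifted wheel inequality or a lifted antiweb inequality. For graphs outside these classes, we do not classify the obstructions of even index.

Section 2 contains the definitions and the two theorems that we quote. Section 3 treats odd index in arbitrary signed graphs. Section 4 deals with planar and claw-free graphs. The characterizations are given in section 5, and section 6 discusses what remains open.

## 2. Definitions and notation.

A *signed graph* $G=(N,E)$ has no loops, may have parallel edges, and has a sign $\varepsilon(e)\in\{1,-1\}$ on each edge. The sign of a path or cycle is the product of the signs of its edges. A set $S\subseteq N$ is *balanced* if $G[S]$ has no negative cycle. Equivalently [11], $S$ has a *potential*, that is, a map $\sigma:S\to\{1,-1\}$ with $\sigma(u)\sigma(v)=\varepsilon(uv)$ for every edge $uv$ of $G[S]$.

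*Switching* at a node reverses the signs of its edges and the values of all potentials at that node. It does not change the balanced sets. An ordinary graph is regarded as a signed graph with all edges negative. A node is a *claw center* if it has three pairwise nonadjacent neighbors.

The balanced sets form an independence system $H(G)$. For an independence system $H$, let $P(H)$ be the convex hull of the incidence vectors $\chi^S$ of its independent sets. A *cover* is a set meeting every circuit. We call $H$ *ideal* if (1) describes $P(H)$. Under the substitution $y=\mathbf 1-x$, this is the usual idealness of the clutter of circuits.

Let $F$ be independent in $H$ and let $V$ be disjoint from $F$. The *minor* $H^F(V)$ is the system on $V$ in which $S$ is independent if $S\cup F$ is independent in $H$. This is the reduced and induced system of [6]. Its polytope is the face of $P(H)$ on which $x=1$ on $F$ and $x=0$ outside $V\cup F$. Minors of ideal systems are ideal. A nonideal system whose proper minors are all ideal is *minimally nonideal* (mni).

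We need three kinds of nonideal systems.

* The *wheel system*, or degenerate projective plane, has elements $0,1,\dots,m$, where $m\ge2$. Its circuits are $\{1,\dots,m\}$ and the pairs $\{0,i\}$. The point $x_0=1/m$, $x_i=1-1/m$ satisfies (1) and violates the valid wheel inequality
$$(m-1)x_0+\sum_{i=1}^m x_i\le m-1. \tag{2}$$

* Let $n=ts-1$ with integers $t,s\ge2$. An *$(n,t)$-circulant system* is a system on $V=\mathbb Z_n$ whose circuits of minimum size are exactly the $n$ intervals $\{i,\dots,i+t-1\}$. Larger circuits are allowed. The intervals form the $(n,t,t)$-generalized antiweb of [13]. The point $(1-1/t)\mathbf 1$ satisfies (1) and violates the valid antiweb inequality
$$x(V)\le\lfloor n(t-1)/t\rfloor. \tag{3}$$

* The system $O_5$ has as elements the ten edges of $K_5$ and as circuits its odd cycles. The point $\frac23\mathbf 1$ satisfies (1) and violates the valid inequality
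$$x(V)\le 6. \tag{4}$$

**THEOREM 2.1** (Lehman [14], Bridges and Ryser [2]; see also [17]). *Let $H$ be an mni system on a set $V$ of $n$ elements, other than a wheel system. Let $r$ and $s$ be the minimum sizes of a circuit and of a cover. Then $d=rs-n\ge1$. There are exactly $n$ circuits $C_1,\dots,C_n$ of size $r$ and exactly $n$ covers $B_1,\dots,B_n$ of size $s$. Every element lies in $r$ of the $C_i$ and in $s$ of the $B_i$. These sets can be numbered so that*

$$|C_i\cap B_j|=1+d\,[i=j]\quad\text{for all } i,j, \tag{5}$$

$$|\{i: u\in C_i,\ v\in B_i\}|=1+d\,[u=v]\quad\text{for all } u,v\in V. \tag{6}$$

Here $[\cdot]$ is 1 if the statement holds and 0 otherwise. We call $d$ the *index* of $H$.

**THEOREM 2.2** (Guenin [9]). *If the circuits of an independence system are the edge sets of the negative cycles of a signed graph, then the system is ideal if and only if it has no $O_5$ minor.*

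From here to the end of section 4, $H=H(G)^F(V)$ is an mni minor other than a wheel system, with the notation of Theorem 2.1. By (5), $r,s\ge d+1$, the vectors $\chi^{C_i}$ are linearly independent, and so are the vectors $\chi^{B_i}$. By (6), every $y\in\mathbb R^V$ satisfies

$$d\,y(u)=\sum_{j:\,u\in B_j}y(C_j)-y(V)\qquad(u\in V). \tag{7}$$

Put $R(v)=\{i:v\in C_i\}$ and $M_i=C_i\cap B_i$. The following facts are immediate from (5) and (6).

*Remark 2.3.*

(a) For each $v$, the $r$ sets $B_i\setminus\{v\}$, $i\in R(v)$, partition $V\setminus\{v\}$.

(b) Each $M_i$ has $d+1$ elements, and each element lies in $d+1$ of the sets $M_i$.

(c) If $i\ne j$, then $|M_i\cap C_j|\le1$. If moreover $v\in M_i\cap M_j$, then $C_i\cap C_j=C_i\cap B_j=\{v\}$.

Define the *reduced graph* $G'$ on $V$ as follows. For distinct $u,v\in V$ and each sign, include one edge $uv$ of that sign if $G$ has a $u$–$v$ path of that sign with all inner nodes in $F$.

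**LEMMA 2.4.** *We have $H=H(G')$. Every claw center of $G'$ is a claw center of $G$.*

*Proof.* Let $S\subseteq V$. Since $r\ge2$, a negative cycle of $G[S\cup F]$ has at least two nodes in $S$. Cutting it at these nodes gives a negative cycle of $G'[S]$. Conversely, a negative cycle of $G'[S]$ expands to a negative closed walk of $G[S\cup F]$, so $S\cup F$ has no potential.

Let $u_1,u_2,u_3$ be pairwise nonadjacent neighbors of $v$ in $G'$. Let $p_l$ be the node following $v$ on a path of $G$ that represents $vu_l$. If $p_l$ and $p_m$, $l\neq m$, were equal or adjacent, there would be a $u_l$–$u_m$ path with all inner nodes in $F$. Hence $p_1,p_2,p_3$ are distinct and pairwise nonadjacent. □

If $r\ge3$, then $G'$ has no parallel edges and, by minimality, each $C_i$ induces a chordless negative cycle in $G'$. We denote this cycle by $C_i$ as well. Since $B_i$ is a cover, $V\setminus B_i$ has a potential $\sigma_i$ in $G'$.

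## 3. Minors of odd index.

In this section, $G$ is an arbitrary signed graph. We first show that the minimum circuits avoiding a node $v$ all pass through the covers $B_i$, $i\in R(v)$, in the same cyclic order. We then compare these orders for two nodes.

### 3.1. Ordering the covers.

**LEMMA 3.1.** *Let $d$ be odd, let $v\in V$, and let $a,b,c\in R(v)$ be distinct. Then $\sigma_b\sigma_c$ is constant on $B_a\setminus\{v\}$.*

*Proof.* The product is defined there by Remark 2.3(a). Define $y\in\{0,1\}^V$ by

$$y=[\sigma_b\sigma_c=-1]\text{ on }B_a\setminus\{v\},\quad y=[\sigma_a\sigma_c=-1]\text{ on }B_b\setminus\{v\},\quad y=[\sigma_a\sigma_b=-1]\text{ on }B_c\setminus\{v\},$$

and $y=0$ elsewhere.

Let $j\notin R(v)$. The cycle $C_j$ meets the three covers in three distinct nodes $u_a,u_b,u_c$, which cut it into three arcs. The arc between $u_b$ and $u_c$ avoids $B_a$, so its sign is $\sigma_a(u_b)\sigma_a(u_c)$. Similar formulas hold for the other two arcs. The product of the three signs is $-1$, and therefore $y(C_j)$ is odd.

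A node $u\in B_a\setminus\{v\}$ lies in $B_a$ and in $s-1$ covers $B_j$ with $j\notin R(v)$. As $d$ is odd, (7) gives

$$y(u)\equiv y(C_a)+s-1-y(V)\pmod 2.$$

The right-hand side does not depend on $u$. □

Suppose that $r\ge3$. Fix an index $k$ and switch so that $\sigma_k\equiv1$. All edges avoiding $B_k$ are then positive. For $j\ne k$, the cycle $C_j$ has one node in $B_k$, and its two edges at that node have opposite signs.

**LEMMA 3.2.** *Let $d$ be odd, $r\ge3$, and $v\in C_k$. There are an ordering $i_1,\dots,i_{r-1}$ of $R(v)\setminus\{k\}$ and a map $\theta:B_k\setminus\{v\}\to\{1,-1\}$ with the following property. For $j\notin R(v)$, write $C_j=u_0u_1\cdots u_{r-1}$ in cyclic order, where $u_0\in B_k$ and $\varepsilon(u_0u_1)=\theta(u_0)$. Then $u_p\in B_{i_p}$ for $p=1,\dots,r-1$.*

*Proof.* Put $I=R(v)\setminus\{k\}$. By Lemma 3.1 with $a=k$, the potentials $\sigma_b$, $b\in I$, agree on $B_k\setminus\{v\}$ up to sign. Negate some of them so that they agree there, and let $\theta$ be their common restriction. By Lemma 3.1 with $c=k$, the potential $\sigma_b$ is constant on $B_a\setminus\{v\}$ for distinct $a,b\in I$.

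Write $C_j$ as in the statement. Each of $u_1,\dots,u_{r-1}$ lies in exactly one cover $B_b$ with $b\in I$, and each such cover is met once. If $u_p\in B_b$, then following the cycle from $u_0$ in both directions gives

$$\sigma_b(u_q)=1\ \text{ for } 1\le q<p,\qquad \sigma_b(u_q)=-1\ \text{ for } p<q\le r-1.$$

Thus $C_j$ meets $B_a$ before $B_b$ exactly when the constant value of $\sigma_b$ on $B_a\setminus\{v\}$ is 1. This condition is independent of $j$. □

The conclusion remains true if $\theta$ is negated and the ordering is reversed.

### 3.2. Identifying the minimum circuits.

Let $T$ be the graph on $V$ in which $u$ and $w$ are adjacent if $|R(u)\cap R(w)|=r-1$. Recognizing circulants through such near-coincidences has a precedent for partitionable graphs [8].

**LEMMA 3.3.** *Let $d$ be odd and $r,s\ge3$. Then $d=1$. Moreover, each $C_k$ is the node set of a path of $T$ joining the two nodes of $M_k$, and each of these two nodes has exactly one $T$-neighbor in $C_k$.*

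*Proof.* Choose distinct $e,f\in M_k$. By Remark 2.3(c), the sets $I=R(e)\setminus\{k\}$ and $I'=R(f)\setminus\{k\}$ are disjoint. Let $K$ be the set of indices outside $R(e)\cup R(f)$. It has $n-2r+1$ elements, and it is nonempty because $n=rs-d\ge 2r+1$. Put

$$U=\bigcup_{j\in K}C_j,\qquad X=V\setminus U,\qquad L=\{y\in\mathbb R^V: y(C_j)=0\text{ for all } j\in K\}.$$

Then $e,f\in X$, and $\dim L=2r-1$ by linear independence.

Apply Lemma 3.2 to $e$ and to $f$, obtaining $(i_p),\theta$ and $(i'_p),\theta'$. For $j\in K$, write $C_j=u_0^j\cdots u_{r-1}^j$ in the direction given by $\theta$. Put $j$ in $K^+$ if $\theta(u_0^j)=\theta'(u_0^j)$, and in $K^-$ otherwise. For $p\ge1$ we have $u_p^j\in B_{i_p}$, and

$$u_p^j\in B_{i'_p}\ \text{ if } j\in K^+,\qquad u_p^j\in B_{i'_{r-p}}\ \text{ if } j\in K^-. \tag{8}$$

After negating $\theta'$ and reversing $(i'_p)$ if necessary, we may assume $K^+\ne\emptyset$. For $p=1,\dots,r-1$, put $z_p=\chi^{B_{i_p}}-\chi^{B_{i'_p}}$. Then $z_p(V)=0$ and, by (5),

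$$z_p(C_j)=d\,[j=i_p]-d\,[j=i'_p]\quad\text{for all } j. \tag{9}$$

We first prove that $K^-=\emptyset$. Suppose not, and consider the $2r$ nonempty sets

$$U_p^\pm=\{u_p^j:j\in K^\pm\},\qquad 0\le p\le r-1.$$

Sets with different $p$ are disjoint by Remark 2.3(a) at $e$. The sets $U_0^+$ and $U_0^-$ are disjoint by definition. For $p\ge1$, (8) and Remark 2.3(a) at $f$ show that $U_p^+$ and $U_p^-$ are disjoint unless $p=r/2$.

Choose numbers $\lambda_p^\pm$ with $\sum_p\lambda_p^+=\sum_p\lambda_p^-=0$, requiring also $\lambda_{r/2}^+=\lambda_{r/2}^-$ if $r$ is even. Every vector that equals $\lambda_p^\pm$ on $U_p^\pm$ and is arbitrary on $X$ belongs to $L$. These vectors form a space of dimension $|X|+2r-2$ if $r$ is odd, and $|X|+2r-3$ if $r$ is even. Since $\dim L=2r-1$, it follows that $r$ is even and $X=\{e,f\}$.

By (8), $z_{r/2}$ vanishes on $U$. Hence $z_{r/2}(C_j)=z_{r/2}(e)$ for every $j\in I$. This contradicts (9), because $|I|\ge2$. So $K^-=\emptyset$.

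It now follows from (8) that every $z_p$ vanishes on $U$. The same dimension count, using only the sets $U_p^+$, gives $|X|+r-1\le2r-1$, that is, $|X|\le r$.

Next we count the entries equal to 1 in $z_1,\dots,z_{r-1}$. By (9), each vector has at least $d$ of them. Among the covers $B_i$, $i\in I$, a node of $X\setminus\{e,f\}$ lies in at most one, the node $e$ lies in $d$, and the node $f\in B_k$ lies in none. Therefore

$$d(r-1)\le |X|-2+d\le r-2+d.$$

As $r\ge3$, this forces $d=1$ and equality throughout. In particular $|X|=r$, and each $z_p$ has exactly one entry 1 and exactly one entry $-1$.

Regard $z_p$ as an arc from its positive entry to its negative entry. Every node of $X\setminus\{f\}$ is the tail of exactly one arc. Symmetrically, every node of $X\setminus\{e\}$ is the head of exactly one. By (9) the $z_p$ are linearly independent, so there is no directed cycle. The arcs therefore form a path $e=w_0,w_1,\dots,w_{r-1}=f$ through all of $X$.

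By (9), $R(w_l)$ arises from $R(w_{l-1})$ by replacing some $i_p$ with $i'_p$, and each $p$ is used once. Thus this is a path of $T$. The index $k$ is never removed, so $X=C_k$. Finally,

$$|R(w_l)\cap R(e)|=r-l,\qquad |R(w_l)\cap R(f)|=l+1,$$

which proves the last assertion. □

**THEOREM 3.4.** *Let $G$ be any signed graph, and let $H$ be an mni minor of $H(G)$ other than a wheel system. If the index of $H$ is odd, then it equals one and $H$ is an $(n,r)$-circulant system.*

*Proof.* Suppose that $r=2$. Then $d=1$, and the $C_i$ are the edges of a 2-regular graph on $V$. The set $B_k$ contains both ends of $C_k$ and exactly one end of every other edge. Hence the component containing $C_k$ is an odd cycle and all other components are even cycles. As this holds for every $k$, the graph is a single cycle.

Suppose that $s=2$. Then $d=1$ and $n=2r-1$, and by the same argument the $B_i$ are the edges of a single cycle. Label $V$ by $\mathbb Z_n$ so that these edges are the pairs $\{j,j+r\}$. The interval $\{j,\dots,j+r-1\}$ meets the edge $\{j+r-1,j\}$ twice and every other edge once. By (5) and the linear independence of the $\chi^{B_i}$, the $C_i$ are exactly these intervals.

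Now let $r,s\ge3$. By Lemma 3.3, $d=1$. Each node $e$ lies in two sets $M_k,M_{k'}$, and $C_k\cap C_{k'}=\{e\}$. A $T$-neighbor of $e$ misses only one index of $R(e)$, so it lies in $C_k$ or in $C_{k'}$. By Lemma 3.3, $e$ has degree exactly two in $T$. Thus $T$ is a union of disjoint cycles, and each $C_i$ is an interval of one of them.

Let $V_1$ be the node set of a component of $T$. Counting incidences shows that $V_1$ contains exactly $|V_1|$ of the sets $C_i$. Summing (5) over these sets gives

$$r\,|B_k\cap V_1|=|V_1|+[C_k\subseteq V_1]\quad\text{for every }k.$$

Modulo $r$, this shows that $[C_k\subseteq V_1]$ does not depend on $k$. Hence $T$ is a single cycle, and the $n$ distinct sets $C_i$ are its $n$ intervals of length $r$. □

*Example 3.5.* Every pair $(n,t)$ with $n=ts-1$ and $t,s\geq 2$ is realized by a claw-free signed graph. On the nodes $0,\dots,n-1$, join $j$ to $j+l \pmod n$ for $1\le l\le s$, by an edge that is negative exactly when $j+l\ge n$. Each neighborhood is a union of two cliques, so there is no claw center.

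If all cyclic gaps of a set $S$ are at most $s$, its nodes in cyclic order form a negative cycle. Otherwise $S$ misses $j+1,\dots,j+s$ for some $j$. Then the map that is 1 on the nodes $u\le j$ and $-1$ on the others is a potential on $S$. So the smallest circuits are the sets $\{j,j+s,\dots,j+(t-1)s\}$, and multiplication by $t$ turns them into intervals. These circulant systems are nonideal, although not always minimally so.

*Remark 3.6.* A system *packs* if its maximum number of disjoint circuits equals its minimum cover size. Cornuéjols, Guenin, and Margot [3] proved that an mni system, other than a wheel system, whose proper minors all pack has index one. By Theorem 3.4, every such minor of $H(G)$ is a circulant system, for every signed graph $G$.

## 4. Planar and claw-free graphs.

### 4.1. Planar graphs.

The reduced graph need not be planar, so we work in $G$ itself. Give the edges distinct powers of two as lengths, and let $Z_i$ be the unique shortest negative cycle of $G[C_i\cup F]$. Its nodes in $V$ are exactly those of $C_i$. The first step of the next proof adapts an argument used for edge sets in [9, 16].

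**LEMMA 4.1.** *For $i\ne j$, the graph $Z_i\cap Z_j$ is empty or is a path, possibly with a single node.*

*Proof.* Let $Z$ be a negative cycle in $Z_i\cup Z_j$. Take the edges of $Z_i$ and $Z_j$ with multiplicity and remove those of $Z$. The remaining multigraph has even degrees and sign product $-1$, so it contains a negative cycle $Z'$.

No node is used more often by $Z,Z'$ together than by $Z_i,Z_j$ together. Each of $Z,Z'$ has at least $r$ nodes in $V$. Hence they meet $V$ in minimum circuits $C_a,C_b$ with

$$\chi^{C_a}+\chi^{C_b}=\chi^{C_i}+\chi^{C_j}.$$

Linear independence gives $\{a,b\}=\{i,j\}$. The total length of $Z,Z'$ is at most that of $Z_i,Z_j$, so $Z=Z_a$. Thus $Z_i$ and $Z_j$ are the only negative cycles in their union.

Suppose that $Z_i\cap Z_j$ has at least two components. Then $Z_j$ contains two edge-disjoint paths $Q,Q'$, each with two distinct ends on $Z_i$ and with no edge or inner node on $Z_i$. One of the two cycles through $Q$ in $Z_i\cup Q$ is negative. It differs from $Z_i$ because it contains $Q$, and from $Z_j$ because it avoids the edges of $Q'$. This is a contradiction. □

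**THEOREM 4.2.** *If $G$ is planar, then $H$ is an $(n,r)$-circulant system with $r\in\{2,3\}$.*

*Proof.* Fix a plane drawing, and let $D_i$ be the closed disk bounded by $Z_i$. By Lemma 4.1, the point set $Z_j\setminus Z_i$ is connected, so it lies on one side of $Z_i$. Consequently any two of the disks are nested or have disjoint interiors. Call a disk a *leaf* if it contains no other.

Suppose that $d\ge2$. If all disks are leaves, let $D$ be the whole plane. Otherwise let $D=D_k$ be an inclusionwise minimal disk that is not a leaf. Let $\Lambda$ index the disks properly contained in $D$. Then $\Lambda\neq\emptyset$, and these disks are leaves with pairwise disjoint interiors.

For each $i\in\Lambda$, place a point $c_i$ inside $D_i$. Join it within $D_i$ to the $d+1$ nodes of $M_i$ by internally disjoint curves, which we call spokes. Let $\Gamma$ be the plane bipartite graph formed by the points $c_i$ and the spokes that end in the interior of $D$. (It is a subgraph of the auxiliary graph of [15].) We use three facts.

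* The graph $\Gamma$ has no 4-cycle, because $|M_i\cap M_j|\le1$ for $i\ne j$.
* At most one spoke of each $c_i$ ends on the boundary of $D$, because $|M_i\cap C_k|\le1$.
* Every node $v\in V$ of $\Gamma$ has degree $d+1$. Indeed, any $Z_j$ through $v$ meets the interior of $D$, and so $j\in\Lambda$.

If no spoke ends on the boundary of $D$, then $\Gamma$ is planar, has girth at least six, and has minimum degree at least three. This contradicts Euler's formula.

Otherwise, contract the boundary and the exterior of $D$ to a point and remove a small disk around that point. The boundary spokes now end at distinct points of a circle. Glue the drawing to its mirror image along this circle. We obtain a planar graph consisting of two copies of $\Gamma$ and a matching that joins some of the $c_i$ to their copies. Every degree in it is $d+1\ge3$.

A cycle that uses the matching uses at least two of its edges. It also contains, in each copy, a path between two distinct points $c_i$, and such a path has length at least two. So the girth is again at least six, contradicting Euler's formula.

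Hence $d=1$. By Theorem 3.4, we may label the elements and the indices by $\mathbb Z_n$ so that $C_i=\{i,\dots,i+r-1\}$ and $D_0$ is a leaf. Suppose that $r\ge4$, and note that $n\ge2r-1>r+1$.

The cycles $Z_{-1},Z_0,Z_1$ all contain the nodes 1 and 2. Each consists of two arcs between these nodes, and by Lemma 4.1 any two of the cycles share an arc. If the three shared arcs were distinct, we would have $Z_{-1}\subseteq Z_0\cup Z_1$. This is impossible, because $-1\notin C_0\cup C_1$. So the three cycles have a common edge.

For each of the three cycles, take the closed region bounded by it that lies on the same side of this edge as $D_0$. Any two of these regions have overlapping interiors and overlapping complements. Since the cycles do not cross, the regions are nested, and the leaf $D_0$ is the smallest. The boundary of the middle region contains the intersection of the other two boundaries. But

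$$0\in (C_0\cap C_{-1})\setminus C_1\qquad\text{and}\qquad r-1\in(C_0\cap C_1)\setminus C_{-1}.$$

So neither $Z_1$ nor $Z_{-1}$ bounds the middle region, a contradiction. □

### 4.2. Claw-free graphs.

**THEOREM 4.3.** *If $d\ge2$ and no node of $V$ is a claw center of $G$, then $H$ is isomorphic to $O_5$.*

*Proof.* We work in $G'$, which has no claw center by Lemma 2.4. We have $r\ge d+1\ge3$. A negative triangle can occur only if $r=3$, and it is then one of the $C_i$. In that case $d=2$ and $M_i=C_i$ for all $i$, so two negative triangles share at most one node.

Fix $v\in V$ and renumber so that $v\in M_1\cap M_2\cap M_3$. Let $a_l,b_l$ be the neighbors of $v$ on $C_l$, for $l=1,2,3$. These six nodes are distinct by Remark 2.3(c).

*Claim 1. Every neighbor $z\notin\{a_l,b_l\}$ of $v$ is adjacent to exactly one of $a_l,b_l$.*

As $C_l$ is chordless, $z\notin C_l$. Suppose that $z$ is adjacent to both. The triangles $vza_l$ and $vzb_l$ share two nodes with $C_l$, so they are positive. Thus the paths $a_lzb_l$ and $a_lvb_l$ have the same sign. It follows that $(C_l\setminus\{v\})\cup\{z\}$ is a dependent set of size $r$, and hence some $C_j$ with $j\ne l$. It contains $d\ge2$ nodes of $M_l$, contrary to Remark 2.3(c).

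Suppose that $z$ is adjacent to neither. Choose $m\in\{1,2,3\}\setminus\{l\}$ with $z\notin\{a_m,b_m\}$. By the previous paragraph, $z$ has a nonneighbor $w\in\{a_m,b_m\}$, and $w$ has a nonneighbor $w'\in\{a_l,b_l\}$. Then $z,w,w'$ make $v$ a claw center. This proves Claim 1.

Let $X$ consist of $a_1$ and the neighbors $z\notin\{a_1,b_1\}$ of $v$ that are adjacent to $a_1$. Define $Y$ in the same way from $b_1$. By Claim 1, these sets partition the neighborhood of $v$. No node of $X\setminus\{a_1\}$ is adjacent to $b_1$, and $v$ is not a claw center, so $X$ is a clique. Likewise $Y$ is a clique. By Claim 1 with $z=a_1$, we may assume that $a_l\in X$ and $b_l\in Y$ for $l=1,2,3$.

*Claim 2. A triangle through $v$ is positive if and only if it lies in $X\cup\{v\}$ or in $Y\cup\{v\}$.*

The only possible negative triangles through $v$ are $C_1,C_2,C_3$, and they meet both $X$ and $Y$. This proves one direction.

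For the other, switch so that all edges at $v$ are positive. The edges inside $X$ and inside $Y$ are then positive too. Let $uw$ be an edge with $u\in X$ and $w\in Y$. By Remark 2.3(a), some $B_l$ with $l\le3$ contains neither $u$ nor $w$. Take $m\le3$ with $m\ne l$. The path $C_m-v$ is negative and avoids $B_l$. Therefore

$$\sigma_l(u)=\sigma_l(a_m)=-\sigma_l(b_m)=-\sigma_l(w).$$

So the edge $uw$ is negative, and so is the triangle $vuw$. This proves Claim 2.

Call $X\cup\{v\}$ and $Y\cup\{v\}$ the two *blocks at $v$*. They are balanced cliques. By Claim 2, the block at $v$ that contains a neighbor $u$ is

$$\{u,v\}\cup\{w: uvw\text{ is a positive triangle}\}.$$

This expression is symmetric in $u$ and $v$, so the set is also a block at $u$. Thus every node of $G'$ lies in exactly two blocks, and every edge lies in exactly one.

Choose a potential $\pi_K$ on each block $K$. Define a signed graph $G''$ whose nodes are the blocks and whose edge set is $V$. The edge $v$ joins the two blocks $K,K'$ containing $v$ and has sign $\pi_K(v)\pi_{K'}(v)$.

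A map $\sigma:S\to\{1,-1\}$ is a potential on $S\subseteq V$ in $G'$ exactly when $\sigma\pi_K$ is constant on $S\cap K$ for every block $K$. Such a map exists exactly when the blocks can be given signs $\tau(K)$ with

$$\tau(K)\tau(K')=\pi_K(v)\pi_{K'}(v)\quad\text{for every edge } v=KK'\text{ in } S.$$

This holds exactly when the edge set $S$ contains no negative cycle of $G''$. Hence the circuits of $H$ are the edge sets of the negative cycles of $G''$. Since $H$ is mni, Theorem 2.2 shows that it is $O_5$. □

## 5. Complete descriptions and facets.

We now combine the preceding results. The nodes outside the set $W$ below may not be deleted. Taking $W=N$ in an ordinary graph gives the polytope $BISP(G)$.

**THEOREM 5.1.** *Let $G=(N,E)$ be a signed graph, and let $W\subseteq N$ be such that $N\setminus W$ is balanced. Put $H_W=H(G)^{N\setminus W}(W)$.*

(i) *If $G$ is planar, then (1) describes $P(H_W)$ if and only if no minor of $H_W$ is a wheel system or an $(n,t)$-circulant system with $t\in\{2,3\}$.*

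(ii) *If no node of $W$ is a claw center, then (1) describes $P(H_W)$ if and only if no minor of $H_W$ is a wheel system, a circulant system, or $O_5$.*

(iii) *For arbitrary $G$, every mni minor of $H_W$ is a wheel system, a circulant system, or a system of even index.*

*Proof.* The systems listed in (i) and (ii) are nonideal, so an ideal system has none of them as a minor.

Conversely, if $H_W$ is not ideal, it has an mni minor. Any such minor $H$ is a minor of $H(G)$ on a subset of $W$. Suppose that $H$ is not a wheel system. If $G$ is planar, Theorem 4.2 applies, which proves (i). If the index of $H$ is odd, then $H$ is a circulant system by Theorem 3.4, which proves (iii). If the index is even and no node of $W$ is a claw center, then $H$ is $O_5$ by Theorem 4.3. This proves (ii). □

**COROLLARY 5.2.** *Let $G$ be a planar or claw-free graph for which (1) does not describe $BISP(G)$. Then $BISP(G)$ has a facet-defining inequality that becomes a positive multiple of (2), (3), or (4) when suitable variables are fixed to 0 or 1. If $G$ is planar, it can be chosen to become (2), or (3) with $t\le3$.*

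*Proof.* Take an mni minor $H$. The proof of Theorem 5.1 gives its type. For a wheel system, (2) is tight at $\{0\}$ and at the $m$ sets $\{1,\dots,m\}\setminus\{i\}$. In the other cases, (3) or (4) reads $x(V)\le n-s$ and is tight at the $n$ sets $V\setminus B_i$. In each case the tight points are affinely independent, so the inequality defines a facet of the full-dimensional polytope $P(H)$. Finally, $P(H)$ is a face of $BISP(G)$, and every facet of a face is the intersection of that face with a facet of the polytope. □

*Example 5.3.* Subdivide every edge of a graph twice, and let $W$ contain one new node from each edge. Then $P(H_W)$ is the bipartite subgraph polytope of the original graph. The nodes of $W$ have degree two, so Theorem 5.1(ii) applies. This is the setting of Guenin's theorem, and $K_5$ gives $O_5$.

*Example 5.4.* All three cases of Theorem 5.1(i) occur as mni systems of planar signed graphs. They also occur as minors for ordinary planar graphs, since a positive edge can be replaced with a path of two negative edges.

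A wheel system is obtained by joining a new node to each node of a negative cycle by two parallel edges of opposite signs. An $(n,2)$-circulant system is obtained by replacing each edge of an odd cycle with such a pair.

For $t=3$, take the square antiprism on $\mathbb Z_8$ with positive edges $\{j,j+1\}$ and negative edges $\{j,j+2\}$. Then reverse the signs of $\{7,0\}$, $\{6,0\}$, and $\{7,1\}$. The circuits are the eight triangles and the two squares $S_0=\{0,2,4,6\}$ and $S_1=\{1,3,5,7\}$. The triangles alone form an mni system [4], and $\frac13\mathbf 1$ is the only fractional vertex [14] of

$$Q=\{y\ge0: y(C)\ge1\text{ for every triangle } C\}.$$

The only vertex of $Q$ violating $y(S_0)\ge1$ is $\chi^{S_1}$. It is nondegenerate. Four of its edges are rays on which $y(S_0)=0$. The other four end at the even rotations of $\chi^{\{0,3,5\}}$, where $y(S_0)=1$. The situation for $y(S_1)\ge1$ is symmetric. The two inequalities are never tight together, because $y(\mathbb Z_8)\ge8/3$ on $Q$. So adding them creates no new vertex.

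Every vertex of the covering polyhedron of a minor is the restriction of a vertex that vanishes on $F$. A proper restriction of $\frac13\mathbf 1$ is tight on fewer circuits than it has coordinates. Hence this $(8,3)$-circulant system is mni.

## 6. Conclusion.

We have characterized the planar graphs and the claw-free graphs for which the odd cycle inequalities describe the bipartite induced subgraph polytope. In both classes, whenever they fail, some missing facet is a lifting of a wheel inequality, an antiweb inequality, or the inequality of $O_5$. We have also determined the smallest circuits of every minimal obstruction of odd index in an arbitrary signed graph.

We conjecture that Theorem 5.1(ii) holds without the assumption on claws, but we have not proved this. By Theorems 3.4, 4.2, and 4.3, a further minimal obstruction would have even index, would come from a nonplanar graph, and would contain a claw center. It also remains to determine exactly which circulant systems of signed graphs are minimally nonideal, and whether the conditions of Theorem 5.1 can be tested in polynomial time.

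## REFERENCES

[1] F. Barahona and A. R. Mahjoub, *Facets of the balanced (acyclic) induced subgraph polytope*, Math. Programming, 45 (1989), pp. 21–33.

[2] W. G. Bridges and H. J. Ryser, *Combinatorial designs and related systems*, J. Algebra, 13 (1969), pp. 432–446.

[3] G. Cornuéjols, B. Guenin, and F. Margot, *The packing property*, Math. Program., 89 (2000), pp. 113–126.

[4] G. Cornuéjols and B. Novick, *Ideal 0,1 matrices*, J. Combin. Theory Ser. B, 60 (1994), pp. 145–157.

[5] G. Ding and W. Zang, *Packing cycles in graphs*, J. Combin. Theory Ser. B, 86 (2002), pp. 381–407.

[6] P. Fouilhoux, M. Labbé, A. R. Mahjoub, and H. Yaman, *Generating facets for the independence system polytope*, SIAM J. Discrete Math., 23 (2009), pp. 1484–1506.

[7] P. Fouilhoux and A. R. Mahjoub, *Polyhedral results for the bipartite induced subgraph problem*, Discrete Appl. Math., 154 (2006), pp. 2128–2149.

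[8] R. Giles, L. E. Trotter, and A. Tucker, *The strong perfect graph theorem for a class of partitionable graphs*, Ann. Discrete Math., 21 (1984), pp. 161–167.

[9] B. Guenin, *A characterization of weakly bipartite graphs*, J. Combin. Theory Ser. B, 83 (2001), pp. 112–168.

[10] B. Guenin and R. Thomas, *Packing directed circuits exactly*, Combinatorica, 31 (2011), pp. 397–421.

[11] F. Harary, *On the notion of balance of a signed graph*, Michigan Math. J., 2 (1953), pp. 143–146.

[12] D. Král', J.-S. Sereni, and L. Stacho, *Min-max relations for odd cycles in planar graphs*, SIAM J. Discrete Math., 26 (2012), pp. 884–895.

[13] M. Laurent, *A generalization of antiwebs to independence systems and their canonical facets*, Math. Programming, 45 (1989), pp. 97–108.

[14] A. Lehman, *The width-length inequality and degenerate projective planes*, in Polyhedral Combinatorics, DIMACS Ser. 1, AMS, Providence, RI, 1990, pp. 101–105.

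[15] D. Mayhew, I. Pivotto, and G. Royle, *Structure of cubic Lehman matrices*, arXiv:1805.07576.

[16] A. Schrijver, *A short proof of Guenin's characterization of weakly bipartite graphs*, J. Combin. Theory Ser. B, 85 (2002), pp. 255–260.

[17] P. D. Seymour, *On Lehman's width-length characterization*, in Polyhedral Combinatorics, DIMACS Ser. 1, AMS, Providence, RI, 1990, pp. 107–117.

[18] J. Wang, *A new infinite family of minimally nonideal matrices*, J. Combin. Theory Ser. A, 118 (2011), pp. 365–372.
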